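\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Outage Bound for\\ Interference Channels with Gradual Data Arrival}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two users share a discrete memoryless interference channel without feedback. Their bits arrive gradually at a common rate $\lambda$, starting from independent and uniformly distributed activation times. Moshksar (2021) bounded the smallest achievable outage level for receivers that treat interference as noise and for receivers that decode it. We give a short, self-contained proof of both bounds. We keep the two conventions of the original proof: an idle interferer is at least as favourable as an active one, and the transmission rate is brought arbitrarily close to $\lambda$ after the number of bits has grown to infinity. Each transmitter leaves a gap in every frame. If the gaps of the two users are disjoint, every codeword contains a whole gap of the other user. The probability that the gaps meet is a Riemann sum. No queueing recursion, classification of overlap patterns or synchronization procedure is needed.
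\end{abstract}

\begin{IEEEkeywords}
Asynchronous Transmitters, Block Transmission, Gradual Data Arrival, Interference Channel, Outage Probability.
\end{IEEEkeywords}

\section{Introduction}

The classical coding theorems for the interference channel~\cite{HK,ETW} assume that both transmitters hold their messages from the outset. Moshksar~\cite{M16,M21} studied users whose bits arrive at random and whose sources are switched on at different times. Whether communication succeeds then depends on a delay that neither transmitter knows. The main result of~\cite{M21}, its Theorem~1, bounds the probability of an unfavourable delay. It covers receivers that treat interference as noise (TIN) and receivers that decode interference (DI).

We prove that theorem with the same constants and under the conventions of its original proof. The rate is taken arbitrarily close to the arrival rate, and an idle interferer is assumed to be no worse than an active one (see Remarks~1 and~2). The proof in~\cite{M21} is the only earlier one we know of, and ours differs from it in four respects:
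\begin{enumerate}
\item Codewords leave on a fixed schedule. This removes the recursion for their random departure times in \cite[Sec.~III]{M21}.
\item We follow the gaps between codewords. One containment of intervals then replaces the four overlap patterns and the boundary cases in \cite[App.~C]{M21}.
\item One Riemann sum replaces the three closed-form expressions in \cite[Prop.~3 and App.~D]{M21}.
\item The receivers try every delay. One random coding estimate then covers TIN and DI, whereas~\cite{M21} appeals to preamble detection and to a mutual information criterion.
\end{enumerate}

Intermittent point-to-point codewords and the two decoding strategies are taken from~\cite{M21}. Fixed schedules for randomly arriving data appear in \cite[Ch.~24]{EK}, and periodic on-off patterns with unknown offsets go back to Massey and Mathys~\cite{MM}. Our count of unfavourable delays is the vulnerable-interval argument for ALOHA~\cite{Abr}, applied to gaps in place of packets. The decoding analysis combines Shannon's threshold argument~\cite{Sh} with a union bound over candidate channels, as is customary for compound channels~\cite{BBT}.

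Section~II states the theorem. Sections~III, IV and~V prove it by treating the scheme, the decoder and the outage probability in turn. Section~VI comments on Gaussian channels and on the order of limits.

\section{System Model and Problem Formulation}

The channel is memoryless, with inputs $x_1,x_2$ and outputs $y_1,y_2$ in finite alphabets. There is no feedback. We write $i'=3-i$ and take logarithms to base~2.

Tx~$i$ is activated in slot $\lceil \boldsymbol{d}_in\rceil$, where $\boldsymbol{d}_1,\boldsymbol{d}_2$ are independent and uniform on $[0,D]$. From then on it receives one fair bit with probability $\lambda>0$ in each slot, independently of everything else, until it has $n$ bits. It encodes them causally during an \emph{activity period} of $\boldsymbol{T}_{i,n}$ slots that begins at its activation. Its rate is $\boldsymbol{R}_{i,n}=n/\boldsymbol{T}_{i,n}$. When Tx~$i$ is idle, and in particular outside this period, its input is a fixed symbol $x_i^*$. Rx~$i$ estimates the $n$ bits from its outputs during the same period. Neither the encoders nor the decoders depend on $d_1,d_2$.

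Let $p_{i,n}(d_1,d_2)$ be the expected fraction of wrong bits at Rx~$i$ given $d_1,d_2$. The outage event is
\begin{equation}
\mathcal{O}_i:=\Big\{\limsup_{n\to\infty}p_{i,n}(\boldsymbol{d}_1,\boldsymbol{d}_2)>0\Big\}.
\end{equation}
We call $\epsilon$ an \emph{achievable outage level} if, for every $\eta>0$, some sequence of codes satisfies, for $i=1,2$,
\begin{equation}\label{def}
\lim_{n\to\infty}\boldsymbol{R}_{i,n}\in[\lambda-\eta,\lambda]\ \text{ almost surely}\qquad\text{and}\qquad \Pr(\mathcal{O}_i)\le\epsilon .
\end{equation}
The infimum of these levels is $\epsilon(\lambda)$.

\textit{Remark 1}- The definition in~\cite{M21} is written with $\lim_n\boldsymbol{R}_{i,n}=\lambda$, but it is used in the sense of~(\ref{def}). With $N$ codewords, the scheme of~\cite{M21} has a limiting rate strictly below $\lambda$, and $N$ is sent to infinity after $n$ \cite[Eqs.~(34) and~(59)]{M21}. Section~VI says what we can and cannot prove for $\eta=0$.~$\Diamond$

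Fix independent inputs $\boldsymbol{x}_1\sim\pi_1$ and $\boldsymbol{x}_2\sim\pi_2$, and put
\begin{gather*}
C_i^*:=I(\boldsymbol{x}_i;\boldsymbol{y}_i|\boldsymbol{x}_{i'}=x_{i'}^*),\qquad
C_i:=I(\boldsymbol{x}_i;\boldsymbol{y}_i),\qquad
C_{i,i'}:=I(\boldsymbol{x}_i;\boldsymbol{y}_i|\boldsymbol{x}_{i'}),\\
\tilde C_i^*:=I(\boldsymbol{x}_{i'};\boldsymbol{y}_i|\boldsymbol{x}_i=x_i^*),\qquad
\tilde C_i:=I(\boldsymbol{x}_{i'};\boldsymbol{y}_i).
\end{gather*}
Each decoding strategy is described by a set of pairs:
\begin{equation}
\mathcal{P}^{(TIN)}:=\big\{(C_i^*,C_i):i=1,2\big\},\qquad
\mathcal{P}^{(DI)}:=\big\{(\tilde C_i^*,\tilde C_i),\,(C_i^*,C_{i,i'}):i=1,2\big\}.
\end{equation}
Let $\mathcal{P}$ be either set. \emph{We assume throughout that $a\ge c$ for every $(a,c)\in\mathcal{P}$.} Define
\begin{equation}
\lambda_{\mathcal{P}}:=\min_{(a,c)\in\mathcal{P}}c,\qquad
\rho(r):=\max_{(a,c)\in\mathcal{P},\ a>c}\frac{\lambda r-c}{a-c},\qquad
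\kappa:=\begin{cases}\frac{2}{\lambda D}\big(2-\frac{1}{\lambda D}\big)&\lambda D\ge1,\\ 2&\lambda D<1.\end{cases}
\end{equation}
Call $r>1$ \emph{feasible} if $\rho(r)<\min\{1,r-1\}$ and if $\lambda r<a$ for every pair with $a=c$. The last clause is how \cite[Remark~3]{M21} treats a vanishing denominator.

\begin{thm}[{\cite[Theorem~1]{M21}}]\label{main}
Let $\mathcal{P}$ be $\mathcal{P}^{(TIN)}$ or $\mathcal{P}^{(DI)}$, with $a\ge c$ for all its pairs, and let $\epsilon(\lambda)$ be defined through~(\ref{def}).
\begin{enumerate}
\item If $\lambda<\lambda_{\mathcal{P}}$, then $\epsilon(\lambda)=0$.
\item If $\lambda\ge\lambda_{\mathcal{P}}$ and the set of feasible $r$ is nonempty, with infimum $r_0$, then
\begin{equation}
\epsilon(\lambda)\le\frac{\kappa}{r_0}\,\rho(r_0).
\end{equation}
\end{enumerate}
\end{thm}

For $\mathcal{P}=\mathcal{P}^{(TIN)}$, the quantities $\lambda_{\mathcal{P}}$ and $\rho$ are the $\lambda^{(TIN)}$ and $\max_i\rho_i^{(TIN)}$ of~\cite{M21}, and likewise for DI. The two choices of $\mathcal{P}$ therefore give all three assertions of the original theorem. Its hypothesis $\lambda\le\overline{\lambda}$ is not needed.

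\textit{Remark 2}- The assumption $a\ge c$ is implicit in \cite[App.~C]{M21}, where inequalities are divided by $a-c$. It cannot be dropped. Take $y_1=y_2=x_1x_2$ with uniform inputs on $\{0,1\}$, $x_1^*=x_2^*=0$ and $\lambda=\frac12$. Then $C_i^*<C_i<\lambda$, and the TIN formula of~\cite{M21} gives a negative bound.~$\Diamond$

\section{A Block Transmission Scheme}

Fix $\beta\in[0,\frac12)$ and an integer $N\ge1$, and set
\begin{equation}
k:=\Big\lceil\frac nN\Big\rceil,\qquad m:=\Big\lceil\frac{n}{N\lambda}\Big\rceil,\qquad g:=\lceil\beta m\rceil .
\end{equation}
We take $n$ so large that $2g\le m$. Each transmitter cuts its bits into $N$ packets of $k$ bits, padding with zeros. Its activity period consists of $N+3$ \emph{frames} of $m$ slots, so that
\begin{equation}\label{rate}
\lim_{n\to\infty}\boldsymbol{R}_{i,n}=\frac{N}{N+3}\,\lambda .
\end{equation}
The first $g$ slots of a frame form its \emph{gap}. Packet $j$ is sent as a codeword in the other $m-g$ slots of frame $j+2$. The transmitter is idle at all other times.

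A packet is \emph{late}, and is dropped, if it is incomplete when its frame begins. Packet $j$ needs at most $jk\sim jn/N$ arrivals, and $(j+1)m$ Bernoulli trials yield $(j+1)m\lambda\ge(j+1)n/N$ on average. By the weak law of large numbers, the probability that some packet is late tends to zero.

The frames of Tx~2 lag behind those of Tx~1 by the \emph{shift} $s:=\lceil d_2n\rceil-\lceil d_1n\rceil$. It lies in $\mathcal{S}:=\{\sigma\in\mathbb{Z}:|\sigma|\le\lceil Dn\rceil\}$. Call $s$ \emph{good} if
\begin{equation}\label{good}
\operatorname{dist}(s,m\mathbb{Z})\ge g\qquad\text{or}\qquad |s|\ge Nm .
\end{equation}
Call a slot of a codeword \emph{clean} if the other transmitter is idle in it.

\begin{proposition}\label{gap}
If $s$ is good, then every codeword has at least $g$ clean slots.
\end{proposition}
\begin{proof}
By symmetry, consider a codeword of Tx~1. It occupies slots $g+1,\dots,m$ of its frame. Let $v:=s\bmod m$. Tx~2 is idle in slots $v+1,\dots,v+g$, because these form one of its gaps or lie outside its activity period. In the first case of~(\ref{good}) we have $g\le v\le m-g$, so the codeword contains these slots. In the second case the codewords of the two users never overlap, so all $m-g\ge g$ slots are clean.
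\end{proof}

\section{A Condition for Successful Communication}

\begin{proposition}\label{code}
Suppose that
\begin{equation}\label{cond}
\lambda<\beta a+(1-2\beta)c\qquad\text{for all }(a,c)\in\mathcal{P}.
\end{equation}
Then there are codebooks and decoders, not depending on the shift, for which $p_{1,n}$ and $p_{2,n}$ tend to zero uniformly over good shifts.
\end{proposition}
\begin{proof}
The probability of a late packet vanishes and depends on neither the shift nor the code. We may therefore analyse the system in which all packets are available on time. For each packet of Tx~$i$ draw a separate codebook of $2^k$ words, with all entries independent and distributed as~$\pi_i$.

\emph{The decoder.} Rx~$i$ decodes one \emph{target} packet in each step. Under TIN it decodes its own $N$ packets. Under DI it first decodes the $N$ packets of Tx~$i'$ and then its own.
\begin{center}
\begin{tabular}{lccc}
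Step & Sender of the target & Observation in a slot & $(a,c)$\\ \hline
TIN & Tx~$i$ & $y_i$ & $(C_i^*,C_i)$\\
DI, first pass & Tx~$i'$ & $y_i$ & $(\tilde C_i^*,\tilde C_i)$\\
DI, second pass & Tx~$i$ & $(y_i,x_{i'})$ & $(C_i^*,C_{i,i'})$
\end{tabular}
\end{center}
A hypothesis $\sigma\in\mathcal{S}$ on the shift determines which slots the target codeword occupies and which of them are clean. Hence it determines the observation $z_t$ belonging to the $t$-th code symbol, and the joint law $P_t$ of that symbol and its observation. The mutual information of $P_t$ is $a$ in a clean slot and $c$ in any other slot. In the second pass of DI, the receiver computes $x_{i'}$ from $\sigma$ and the packets decoded in the first pass.

Give the message $w$, with codeword $(x_t(w))_t$, the score
\begin{equation}
L_\sigma(w):=\prod_{t=1}^{m-g}\frac{P_t(z_t\,|\,x_t(w))}{P_t(z_t)} .
\end{equation}
The score is set to zero if a denominator vanishes, or if $\sigma$ puts part of the codeword outside the receiver's activity period. The receiver outputs a $w$ that maximizes $\max_\sigma L_\sigma(w)$.

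Now fix the packets and a good shift $s$, and let $\tau:=2^kn^3$.

\emph{Wrong messages score below $\tau$.} For every $\sigma$, the observations are independent of the unsent words in the target's codebook. This includes the second pass of DI, where they are computed only from $y_i$ and the codebooks of Tx~$i'$. Given the observations, the score of a wrong $w$ is thus either zero or a product of independent factors of mean one. By Markov's inequality and the union bound, the probability that $L_\sigma(w)\ge\tau$ for some $\sigma$ and some wrong $w$ is at most $2^k|\mathcal{S}|/\tau=O(n^{-2})$.

\emph{The right message scores at least $\tau$.} Let $w$ be the right message, and suppose that its codeword lies inside the receiver's activity period. In the second pass of DI, evaluate $L_s(w)$ with the true symbols $x_{i'}$. Then $\log L_s(w)$ is a sum of $m-g$ independent, uniformly bounded terms. By Proposition~\ref{gap} and $a\ge c$, its mean is at least
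\begin{equation}
ga+(m-2g)c=m\big(\beta a+(1-2\beta)c\big)+O(1),
\end{equation}
whereas $\log\tau=m\lambda+O(\log n)$. By~(\ref{cond}) and Hoeffding's inequality,\footnote{A sum of $M$ independent variables with values in $[-B,B]$ falls short of its mean by $x>0$ or more with probability at most $\exp(-x^2/(2MB^2))$~\cite{Hoe}.} the probability that $L_s(w)<\tau$ is exponentially small in $n$, uniformly in $s$.

\emph{Conclusion.} There are at most $4N$ steps, so with probability $1-O(n^{-2})$ neither exceptional event occurs in any of them. Under TIN all packets are then decoded correctly. Under DI, a codeword of Tx~$i'$ that overlaps a codeword of Tx~$i$ lies inside the activity period of user~$i$, because the first and last frames of that period are idle. The first pass therefore recovers it. The second pass then uses the true symbols $x_{i'}$ at $\sigma=s$, and it succeeds too.

Finally, average over the packets and sum over the $O(n)$ good shifts. The sum of the error probabilities has expectation $O(1/n)$ over the codebooks. Some choice of codebooks therefore has error probability $O(1/n)$ for all good shifts at once.
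\end{proof}

\section{The Outage Probability under the Block Transmission Scheme}

\begin{proposition}\label{out}
If $\beta\in[0,\frac12)$ satisfies~(\ref{cond}), then $\epsilon(\lambda)\le\kappa\beta$.
\end{proposition}
\begin{proof}
Let $\theta:=1/(N\lambda)$ and $u:=(d_2-d_1)/\theta$. As $n\to\infty$, we have $s/m\to u$ and $g/m\to\beta$. Suppose that $u$ is farther than $\beta$ from each of the integers $-N,\dots,N$. Then $\operatorname{dist}(u,\mathbb{Z})>\beta$ or $|u|>N$. So $s$ is good for all large $n$, and by Proposition~\ref{code} there is no outage.

The difference $\boldsymbol{d}_2-\boldsymbol{d}_1$ has the continuous density $f(x)=\max\{D-|x|,0\}/D^2$. Hence
\begin{equation}\label{riemann}
\Pr(\mathcal{O}_i)\le\sum_{l=-N}^{N}\int_{(l-\beta)\theta}^{(l+\beta)\theta}f(x)\,dx
\ \xrightarrow[N\to\infty]{}\ 2\beta\int_{-1/\lambda}^{1/\lambda}f(x)\,dx=\kappa\beta .
\end{equation}
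The limit holds because, by the mean value theorem, the sum is $2\beta$ times a Riemann sum of mesh $\theta$. By~(\ref{rate}), the rate tends to $\lambda$ in the same limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part~1 is Proposition~\ref{out} with $\beta=0$.

For part~2, a feasible $r$ satisfies $\lambda r<c+(r-1)(a-c)$ for every pair. Divided by $r$, this is~(\ref{cond}) with $\beta=1-1/r$. Therefore
\begin{equation}\label{feas}
\epsilon(\lambda)\le\kappa\,\frac{r-1}{r}\qquad\text{for every feasible }r<2 .
\end{equation}
It suffices to show that $r_0-1\le\rho(r_0)<1$. Indeed, $r_0<2$ in that case, and the theorem follows by letting $r$ tend to $r_0$ in~(\ref{feas}).

The requirements $\rho(r)<1$ and $\lambda r<a$ in the definition of feasibility persist when $r$ decreases, so they hold on $[1,r_0]$. In particular, $\rho(r_0)<1$. If $r_0>1$, then every $r\in(1,r_0)$ can be infeasible only because $\rho(r)\ge r-1$, and continuity gives $\rho(r_0)\ge r_0-1$. If $r_0=1$, take a pair with $c=\lambda_{\mathcal{P}}\le\lambda$. It has $a>c$, since otherwise no $r$ would be feasible. Hence $\rho(1)\ge0=r_0-1$.
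\end{proof}

\section{Discussion and Concluding Remarks}

The proof explains the form of the bound. The factor $\kappa/2$ is the limiting probability that the two activity periods overlap, and $2\beta$ is the limiting conditional probability that the gaps then meet. We close with three comments, none of which is used above.

\begin{enumerate}
\item \emph{Closed form.} Condition~(\ref{cond}) is linear in $\beta$. If $c\le\lambda<a/2$ for every pair, Proposition~\ref{out} gives at once
\[
\epsilon(\lambda)\le\kappa\max_{(a,c)\in\mathcal{P}}\frac{\lambda-c}{a-2c}.
\]
This is the form obtained for Gaussian channels in \cite[Props.~4 and~5]{M21}.

\item \emph{Gaussian channels.} Take $x_i^*=0$ and $\pi_i=\mathcal{N}(0,P_i)$, and form the scores from densities. The terms of $\log L_s(w)$ are then quadratic polynomials in Gaussian variables, so Chernoff's bound can replace Hoeffding's. To keep its average power over the activity period at most $P_i$, Tx~$i$ falls idle before it would exceed its energy budget. Codewords fill at most a fraction $N/(N+3)$ of the period, so this adds one more error event of exponentially small probability.

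\item \emph{Rate exactly $\lambda$.} Since Proposition~\ref{code} is uniform in the shift, we may let $N$ grow sufficiently slowly with $n$. The rate then converges to $\lambda$ itself. For $\beta=0$ every shift is good, so part~1 of Theorem~\ref{main} also holds with $\eta=0$ in~(\ref{def}). For $\beta>0$ and fixed $N$, the sum in~(\ref{riemann}) bounds the upper limit of the probability that the shift is not good. With $N$ growing slowly we thus get
\[
\limsup_{n\to\infty}\Pr\big(p_{i,n}(\boldsymbol{d}_1,\boldsymbol{d}_2)>\gamma\big)\le\kappa\beta\qquad\text{for every }\gamma>0 .
\]
This does not bound $\Pr(\mathcal{O}_i)$, because the set of unfavourable delays now moves with $n$. Whether part~2 holds with $\eta=0$ for the event $\mathcal{O}_i$ itself is settled neither here nor by the argument in~\cite{M21}.
\end{enumerate}

\begin{thebibliography}{10}

\bibitem{HK}
T.~S. Han and K.~Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~1, pp.~49--60, 1981.

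\bibitem{ETW}
R.~H. Etkin, D.~N.~C. Tse and H.~Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~12, pp.~5534--5562, 2008.

\bibitem{M16}
K.~Moshksar, ``Asynchronous transmission over Gaussian interference channels with stochastic data arrival,'' arXiv:1610.08114, 2016.

\bibitem{M21}
K.~Moshksar, ``On interference channels with gradual data arrival,'' arXiv:2108.08968, 2021.

\bibitem{EK}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{MM}
J.~L. Massey and P.~Mathys, ``The collision channel without feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~2, pp.~192--204, 1985.

\bibitem{Abr}
N.~Abramson, ``The ALOHA system: Another alternative for computer communications,'' in \emph{Proc. AFIPS Fall Joint Computer Conference}, 1970, pp.~281--285.

\bibitem{Sh}
C.~E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Information and Control}, vol.~1, no.~1, pp.~6--25, 1957.

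\bibitem{BBT}
D.~Blackwell, L.~Breiman and A.~J. Thomasian, ``The capacity of a class of channels,'' \emph{Ann. Math. Statist.}, vol.~30, no.~4, pp.~1229--1241, 1959.

\bibitem{Hoe}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}

\end{document}
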